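\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[a4paper, left=3cm, right=2.5cm, top=3cm, bottom=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Reservoir Memory Machines as Moore Machines:\\ A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reservoir memory machines attach a write-once memory to an echo state network.
Paaßen, Schulz, Stewart, and Hammer showed that they can simulate every Moore
machine with $L$ states, provided that the reservoir tells apart the words of
length at most $L$. Their proof removes cycles from the input recursively and
needs two inductions over the number of cycles. Here, we prove the same theorem
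in a few lines and without cycles: a run that stores all its states in $L$
memory rows has at most $L$ different states, so each of them is the reservoir
state of a word shorter than $L$. The same count also covers the implementation
that marks empty rows with the zero vector. There, length $L$ is not enough in
general, but length $L+1$ is.
\end{abstract}

\section{Introduction}

Reservoir memory machines (RMMs) are recurrent neural networks in which a fixed
reservoir \citep{ESN} is coupled to an external memory, and a classifier decides
which memory row to access. They were proposed as an easily trained counterpart
to differentiable neural computers \citep{DNC}. The main theorem of
\citet[Theorem~2]{RMMNC} states that an RMM with $L$ rows can track any Moore
machine with $L$ states on inputs of every length, even though its reservoir
only needs to distinguish inputs up to length $L$.\footnote{The numbers of
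theorems, sections, etc.\ refer to the arXiv version of that paper.}

The difficulty lies in the step from short inputs to long ones. For this step,
the original proof defines cycles of the Moore machine, cycles of the RMM, and a
recursive procedure that removes cycles from an input. One induction shows that
this procedure preserves the final state. A second induction, which splits the
input at an extremal cycle, shows that the addresses are correct. A third
argument treats the outputs. Shortness and correctness are entangled in that
proof: the reduced input is known to be short because the earlier addresses are
correct, and the next address is correct because the reduced input is short.

We observe that shortness can be had on its own. It follows from the number of
memory rows, whether or not the classifier has anything to do with the Moore
machine. Correctness then reduces to one chain of equations. This paper
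contributes:
\begin{itemize}
\item a short, self-contained proof of the simulation theorem, with the same
hypothesis, the same memory size, and the same conclusion
(Theorem~\ref{thm:main}), and
\item an analysis of the case where empty rows are marked by the zero vector,
including a counterexample and the optimal repair (Theorem~\ref{thm:zero}).
\end{itemize}

\section{Background and Related Work}

\subsection{Finite State Machines}

A \emph{Moore machine} \citep{Moore}
$\mathcal{A} = (Q, \Sigma, \Gamma, \delta, q_0, \rho)$ consists of finite sets
$Q$, $\Sigma$, and $\Gamma$ of states, inputs, and outputs, a transition map
$\delta : \Sigma \times Q \to Q$, a start state $q_0 \in Q$, and an output map
$\rho : Q \to \Gamma$. On the input $x_1, \ldots, x_T$ it passes through the
states $q_t = \delta(x_t, q_{t-1})$ and emits $z_t = \rho(q_t)$.

We call the elements of $\Sigma^*$ \emph{words}, write $|w|$ for the length of a
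word $w$, and denote the empty word by $\lambda$. The state reached by a word is
given by $\Delta(\lambda) = q_0$ and $\Delta(wx) = \delta(x, \Delta(w))$.

\subsection{Reservoir Neural Networks}

A \emph{reservoir} with $m$ inputs and $n$ neurons is given by an initial state
$\vec h_0 \in \R^n$ and a map
\begin{equation*}
f(\vec x, \vec h) = \sigma\big(\bm{U} \cdot \vec x + \bm{W} \cdot \vec h + \vec b\big),
\end{equation*}
where $\bm{U} \in \R^{n \times m}$, $\bm{W} \in \R^{n \times n}$,
$\vec b \in \R^n$, and $\sigma : \R \to \R$ acts on each coordinate. One asks
that the influence of $\vec h_0$ fades over time. This is the case if the
reservoir is \emph{contractive}, meaning that all maps $f(\vec x, \cdot)$ share a
Lipschitz constant below one. Our simulation uses neither this property nor the
form of $f$. For words over $\Sigma \subset \R^m$, we set
$F(\lambda) = \vec h_0$ and $F(w \vec x) = f(\vec x, F(w))$. Thus, $F(w)$ is the
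state that the reservoir reaches on $w$ without any external memory.

\begin{dfn}[Distinguishing reservoirs; \citealp{RMMNC}]
A reservoir is \emph{$(\tau, \epsilon)$-distinguishing} on $\Sigma$ if
$\lVert F(v) - F(w) \rVert \geq \epsilon$ for all words $v \neq w$ in $\Sigma^*$
with $0 \leq |v|, |w| \leq \tau$.
\end{dfn}

Contractive networks on their own are well approximated by definite memory
machines, which are weaker than finite state machines \citep{DMM}. Known ways
around this limit include trained feedback \citep{Feedback}, a memory for past
inputs \citep{RMM}, and a stack, with which a reservoir can recognize all
deterministic context-free languages \citep{RSM}. These works concern other
architectures. For the theorem treated here, the only earlier proof we know of
is the original one.

\subsection{Relationship to Earlier Arguments}

The model, the theorem, and the idea to label $F(w)$ with $\Delta(w)$ for short
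words $w$ are due to \citet{RMMNC}. Our counting step adapts the classic fact
that an automaton with $L$ states reaches each of its reachable states by a word
shorter than $L$ \citep[cf.][]{RabinScott}. Representing states by a
prefix-closed set of words, and transitions by their one-letter extensions, is
familiar from automata learning \citep{Angluin}. Finally, methods that extract
automata from recurrent networks keep the first vector found in each cell of a
partition of the state space \citep{OmlinGiles,Weiss}, which is just what the
memory of an RMM does during a run. What we add is to apply the count to the run
of the RMM itself, before anything is known about its correctness.

\section{Method}

We first recall the model and prove the simulation theorem. The two subsections
after that are complements, on which the proof does not depend.

\subsection{Reservoir Memory Machines}
\label{sec:model}

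An RMM consists of a reservoir, $L$ memory rows that are initially empty, a
classifier $c : \R^n \to \{0, \ldots, L\}$, and an output function $g$ on
$\R^n$. On the input $\vec x_1, \ldots, \vec x_T$, it computes preliminary
states and addresses via
\begin{equation*}
\tilde h_0 = \vec h_0, \qquad
\tilde h_t = f(\vec x_t, \vec h_{t-1}) \quad (t \geq 1), \qquad
a_t = c(\tilde h_t) \quad (t \geq 0).
\end{equation*}
At each time $t \geq 0$, the state $\vec h_t$ results from one of three actions.
\begin{description}
\item[Skip.] If $a_t = 0$, then $\vec h_t = \tilde h_t$.
\item[Write.] If $a_t > 0$ and row $a_t$ is empty, then $\vec h_t = \tilde h_t$,
and this vector is stored in row $a_t$.
\item[Read.] If $a_t > 0$ and row $a_t$ is not empty, then $\vec h_t$ is the
content of row $a_t$. In particular, it is an earlier state.
\end{description}
The output is $y_t = g(\vec h_t)$.

A row is \emph{empty} until it is written for the first time. This is the rule
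that \citet{RMMNC} state in their Sections~2.1 and~3.1 and use in the proof of
their Lemma~1. Their Equation~4 implements it by comparing the row with
$\vec 0$, which makes a difference if the zero vector itself gets written. We
treat that implementation in Section~\ref{sec:zero}.

\subsection{Computational Power}

\begin{thm}[\citealp{RMMNC}, Theorem~2]\label{thm:main}
Let $\mathcal{A}$ be a Moore machine with $Q = \{1, \ldots, L\}$,
$\Sigma \subset \R^m$, and $\Gamma = \{1, \ldots, K\}$. For every reservoir that
is $(L, \epsilon)$-distinguishing on $\Sigma$ for some $\epsilon > 0$, there are
maps $c : \R^n \to \{0, \ldots, L\}$ and $g : \R^n \to \Gamma$ such that the
resulting RMM with $L$ rows satisfies $a_T = q_T$ and $y_T = z_T$ on every input
$\vec x_1, \ldots, \vec x_T \in \Sigma^*$.

\begin{proof}
Since $F$ is injective on the words of length at most $L$, there is a map
$c : \R^n \to Q$ with
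\begin{equation}\label{eq:fit}
c(F(w)) = \Delta(w) \qquad \text{whenever } |w| \leq L .
\end{equation}
Take any such map, set $g = \rho \circ c$, and fix an input.

First, for every time $t$ there is a word $w_t$ with
\begin{equation}\label{eq:count}
\vec h_t = F(w_t) \qquad \text{and} \qquad
|w_t| < \big|\{\vec h_0, \ldots, \vec h_t\}\big| .
\end{equation}
Indeed, start with $w_0 = \lambda$. If $\vec h_t = \vec h_s$ for some $s < t$,
take $w_t = w_s$. Otherwise, step $t$ is not a read, so
$\vec h_t = f(\vec x_t, \vec h_{t-1})$. Then $w_t = w_{t-1} \vec x_t$ works,
because both sides of the inequality grow by one.

Second, $c$ never returns $0$, so every state $\vec h_t$ is held in row $a_t$.
Rows are never overwritten, so there are at most $L$ different states, and
\eqref{eq:count} gives $|w_t| < L$. Row $l$ only receives vectors of class $l$,
so $a_t = c(\vec h_t)$, which equals $\Delta(w_t)$ by \eqref{eq:fit}. Applying
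\eqref{eq:fit} once more yields
\begin{equation*}
a_{t+1} = c\big(F(w_t \vec x_{t+1})\big) = \Delta(w_t \vec x_{t+1})
= \delta(\vec x_{t+1}, a_t) .
\end{equation*}
Since $a_0 = \Delta(\lambda) = q_0$, we obtain $a_t = q_t$ and
$y_t = \rho(c(\vec h_t)) = \rho(q_t) = z_t$ for all $t$.
\end{proof}
\end{thm}

\subsection{Zero as a Marker for Empty Rows}
\label{sec:zero}

We say that an RMM uses the \emph{zero test} if all rows start as $\vec 0$ and a
row counts as empty whenever it contains $\vec 0$. This is the literal content
of Equation~4 of \citet{RMMNC}. Under this rule, a stored zero vector is
forgotten, which matters for the common choice $\vec h_0 = \vec 0$. Our count
shows that this costs at most one more letter, and an example shows that the
cost cannot be avoided.

\begin{thm}\label{thm:zero}
For RMMs that use the zero test, the following holds.

a) Theorem~\ref{thm:main} remains true if, in addition, $F(w) \neq \vec 0$ for
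all words with $|w| < L$.

b) Theorem~\ref{thm:main} remains true, still with $L$ rows, if the reservoir is
$(L+1, \epsilon)$-distinguishing.

c) For every $L \geq 2$, there are a Moore machine with $L$ states and a
contractive, $(L, 2^{1-L})$-distinguishing reservoir such that no RMM on this
reservoir achieves $y_T = z_T$ on all inputs.

\begin{proof}
a) The runs in the proof of Theorem~\ref{thm:main} only write vectors $F(w_t)$
with $|w_t| < L$, and these are nonzero. Hence, a row contains $\vec 0$ exactly
if it has not been written, and the zero test produces the same runs.

b) Choose $c : \R^n \to Q$ such that $c(F(w)) = \Delta(w)$ whenever
$|w| \leq L+1$, and set $g = \rho \circ c$. A read still returns an earlier
state, so \eqref{eq:count} still holds. After step $t$, row $a_t$ holds
$\vec h_t$, and nonzero rows are never overwritten. A run therefore has at most
$L$ different nonzero states and at most $L+1$ different states in total. Thus,
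$|w_t| \leq L$, and the remainder of the proof applies unchanged.

c) We use a counter modulo $L$, that is, $\Sigma = \{1\}$,
$Q = \Gamma = \{1, \ldots, L\}$, $q_0 = L$, $\delta(1, q) = (q \bmod L) + 1$,
and $\rho(q) = q$. Its outputs $z_1, \ldots, z_{L+1}$ are $1, \ldots, L, 1$.

The reservoir is a delay line with $n$ neurons. Let $\sigma$ be the identity,
$\vec b = \vec h_0 = \vec 0$, $\bm{U} = e_1$, $\bm{W} e_i = e_{i+1}/2$ for
$i < n$, and $\bm{W} e_n = \vec 0$, where $e_i$ is the $i$th unit vector. This
reservoir is contractive with constant $1/2$. The vectors
$\vec v_k = \sum_{i=1}^k 2^{1-i} e_i$ for $0 \leq k \leq n$ satisfy
\begin{equation}\label{eq:delay}
\vec v_0 = \vec h_0 \qquad \text{and} \qquad
f(1, \vec v_k) = \vec v_{\min\{k+1, n\}} .
\end{equation}
Any two of them differ by at least $2^{1-n}$ in some coordinate, so the
reservoir is $(n, 2^{1-n})$-distinguishing.

Set $n = L$ and suppose that some RMM produces the correct outputs. Then
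$\vec h_1, \ldots, \vec h_L$ are pairwise different. A read returns an earlier
nonzero state, and hence never $\vec h_0$, so none of the steps $1, \ldots, L$
is a read. By \eqref{eq:delay}, we obtain
$\vec h_L = \tilde h_L = \vec v_L = \tilde h_{L+1}$, and thus $a_{L+1} = a_L$.
This address is either $0$ or the row to which step $L$ wrote $\vec v_L$. In
both cases $\vec h_{L+1} = \vec h_L$, so $y_{L+1} = y_L$. This contradicts
$z_{L+1} \neq z_L$.
\end{proof}
\end{thm}

The same example shows that the length $L$ in Theorem~\ref{thm:main} cannot be
lowered either. For $n = L-1$, all preliminary states after time $0$ lie in
$\{\vec v_1, \ldots, \vec v_{L-1}\}$. They yield at most $L-1$ addresses, whereas
the counter keeps visiting $L$ states.

\subsection{Training Data}

We return to the model of Section~\ref{sec:model}. Call a word \emph{simple} if
$\Delta$ takes pairwise different values on its prefixes, including $\lambda$
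and the word itself. Let $\mathcal{X}$ consist of the simple words and their
one-letter extensions. \citet{RMMNC} fit their classifier only on $\mathcal{X}$
rather than on all words up to length $L$. This is not part of their theorem,
but our proof recovers it as well.

Suppose that $c : \R^n \to Q$ satisfies $c(F(w)) = \Delta(w)$ only for
$w \in \mathcal{X}$. By the construction of $w_t$, the map $F$ sends its
prefixes to pairwise different states of the run. These lie in different rows,
so $c \circ F$ is injective on the prefixes of $w_t$. If $w_t$ had a shortest
prefix $v$ that is not simple, then all prefixes of $v$ would lie in
$\mathcal{X}$. On them, $\Delta = c \circ F$ would be injective, which is a
contradiction. Hence, $w_t$ is simple, and the words $w_t$ and
$w_t \vec x_{t+1}$ lie in $\mathcal{X}$. These are the only words to which we
applied \eqref{eq:fit}, so the proof goes through. Since $\vec h_t = F(w_t)$, we
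may also replace $g$ by any map with $g(F(w)) = \rho(\Delta(w))$ for all simple
words $w$. This includes the two nearest neighbor classifiers of the original
proof.

\section{Conclusion}

We gave a short proof that reservoir memory machines simulate Moore machines.
Every new state of a run costs one reservoir step and one memory row. The memory
size therefore keeps the run among the states of short words, where the
classifier is correct by construction. This observation replaces the cycle
reduction and both inductions over cycles in the proof of \citet{RMMNC}. It also
has a practical consequence: to retain the guarantee for all reservoirs, an
implementation should either record which rows have been written or require the
reservoir to distinguish words that are one letter longer.

\end{document}
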